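\documentclass[10pt]{article}

\usepackage{amsfonts,amsmath,amssymb,amsthm,enumerate}

\newcommand{\N}{\mathbb{N}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\KM}{\mathit{KM}}
\newcommand{\prefix}{\sqsubseteq}
\newcommand{\res}{{\upharpoonright}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem*{notation}{Notation}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\title{\bf The Oracles That Suffice for Optimal Gales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Multiplicatively optimal constructive supergales exist, but such gales
do not. We show that an oracle enumerates a gale that is
multiplicatively optimal for the constructive supergales of the same
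computable exponent if and only if it has PA degree or is almost
everywhere dominating. For exponents strictly between $0$ and $1$, these
are also the oracles whose gales succeed strongly wherever constructive
supergales do. More generally, if $A$ is not of PA degree, then gales
enumerated by $A$ approximate supergales at the same computable rates,
up to logarithmic corrections, at which prefix complexity relative to
$A$ approximates prefix complexity relative to the halting problem.
\end{abstract}

\section{Introduction}

Lutz \cite{Lutz} based constructive dimension on supergales because, for
each computable $s$, one constructive $s$-supergale dominates all the
others up to constant factors. Hitchcock \cite{Hitchcock} and Fenner
\cite{Fenner} proved that gales yield the same dimension. Hitchcock also
obtained gales that are optimal in a sense relaxed in two ways: the
exponent is increased, and only success sets are compared. The two
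relaxations cannot both be dropped, since Downey, Griffiths, and LaForte
\cite{DGL} showed that no constructive martingale is multiplicatively
optimal.

It is then natural to ask what information a gale lacks. Franklin,
Stephan, and Yu \cite{FSY} observed that an oracle of PA degree computes
a martingale dominating the optimal supermartingale, and Greenberg,
Miller, and Nies \cite{GMN} proved the converse. Their theorem concerns
martingales that the oracle \emph{computes}. It does not isolate the
difference between gales and supergales, since it remains true when the
function to be dominated is a certain constructive martingale. To
isolate that difference, the oracle must be allowed to \emph{enumerate}
its gale from below, as in the definition of constructive dimension.

This paper solves the resulting problem. For computable $s$, an
$A$-constructive $s$-gale that is multiplicatively optimal for the
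constructive $s$-supergales exists if and only if $A$ has PA degree or
is almost everywhere dominating in the sense of Dobrinen and Simpson
\cite{DS}. In particular, an incomplete computably enumerable set can
suffice. The same oracles are characterized by three other properties.
Their gales succeed strongly wherever constructive supergales of the
same computable exponent $s\in(0,1)$ do. They compute a measure with
respect to which the distribution of the infinite outputs of every
probabilistic algorithm is absolutely continuous. They also compute a
predictor that is almost surely asymptotically correct on those outputs.
The last task is Solomonoff's \cite{Solomonoff}, posed for sources that
may stall.

The characterization has a quantitative extension. Suppose that $A$ is
not of PA degree. The number of bits that $A$-constructive gales lose
against the optimal supergale, as a function of the complexity of the
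string, obeys the same computable bounds as the number of bits that
$K^A$ loses against $K^{\emptyset'}$, up to logarithmic corrections. The
loss can be bounded by a constant exactly when $A$ is almost everywhere
dominating, by a computable function exactly when $\emptyset'$ is jump
traceable by $A$, and by some function exactly when $A$ is high.
Highness is also what such an oracle needs in order to dominate just the
constructive gales.

The model for these dichotomies is a theorem of Jockusch
\cite{Jockusch} on lists of the computable sequences, and our results on
highness are deduced from it. Bienvenu, Delle Rose, and Steifer
\cite{BDS} found a similar passage from highness to almost everywhere
domination for probabilistic gamblers. Our upper bounds use the work of
Kjos-Hanssen, Miller, and Solomon \cite{KMS}. Our lower bounds iterate,
along a tree, a padding device from \cite[Proposition 2.8]{GMN}.

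\section{Preliminaries}

We write $\lambda$ for the empty string, $\prefix$ for the prefix
relation, and $\C$ for Cantor space. The bits of $S\in\C$ are
$S[0],S[1],\ldots$, and $S\res n$ consists of the first $n$ of them. For
a string $w$ and $E\subseteq\C$, let $wE=\{wS\mid S\in E\}$ and
$\C_w=w\C$. A tree is a nonempty set $T$ of strings closed under
prefixes, and $[T]$ is its set of infinite paths. Logarithms have base
$2$.

A \emph{measure} is a finite Borel measure on $\C$, and $\mu(w)$
abbreviates $\mu(\C_w)$. The uniform probability measure is $\Pr$. By
martingale convergence, $\mu(S\res n)/\nu(S\res n)$ converges for
$\nu$-almost every $S$ to the density of the part of $\mu$ that is
absolutely continuous with respect to $\nu$.

A nonnegative function $f$ is \emph{$A$-constructive} if the set of
pairs $(w,q)$ with $q$ rational and $q<f(w)$ is computably enumerable
(c.e.) in $A$. We omit $A$ when it is empty. Prefix complexity relative
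to $A$ is $K^A$, defined by a universal oracle machine $U$ that is
prefix-free for every oracle. We write $K'$ for $K^{\emptyset'}$. The
coding theorem says that if $f$ is $A$-constructive and
$\sum_x f(x)<\infty$, then $K^A(x)\le-\log f(x)+O(1)$. See \cite{DH} for
background.

An \emph{algorithm} $\Phi$ is a machine that reads a sequence $Z$ of
fair coin tosses and prints a finite or infinite binary sequence
$\Phi(Z)$ from left to right. Put
$$\rho_\Phi(w)=\Pr[w\prefix\Phi(Z)],\qquad
\gamma_\Phi(E)=\Pr[\Phi(Z)\text{ is infinite and belongs to }E].$$
A Borel set is \emph{negligible} if it is null for every $\gamma_\Phi$.
A function $\pi:\{0,1\}^*\to[0,1]$ is a \emph{universal predictor} if,
for every $\Phi$ and $\gamma_\Phi$-almost every $S$,
$$\pi(S\res n)-\frac{\gamma_\Phi((S\res n)1)}{\gamma_\Phi(S\res n)}
\longrightarrow 0.$$

\section{Gales and Oracles}

We first recall the betting strategies of \cite{Lutz} and the success
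criterion of \cite{AHLM}.

\begin{definition}
Let $s\ge0$. An \emph{$s$-supergale} is a function
$d:\{0,1\}^*\to[0,\infty)$ with $d(w0)+d(w1)\le2^sd(w)$ for every $w$.
It is an \emph{$s$-gale} if equality always holds. It \emph{succeeds
strongly} on $S$ if $d(S\res n)\to\infty$. It is \emph{multiplicatively
optimal} for a class $\D$ if each $d'\in\D$ satisfies $\alpha d'\le d$
for some $\alpha>0$.
\end{definition}

The exponent $s$ is computable throughout. The formula
$d(w)=2^{s|w|}\mu(w)$ identifies $s$-gales with measures and preserves
both $A$-constructivity and $A$-computability. Statements about
multiplicative optimality therefore do not depend on $s$, and we prove
them for measures.

\begin{theorem}[Zvonkin and Levin \cite{ZL}]\label{th:levin}
There is an algorithm $\Phi$ such that $\M=\rho_\Phi$ is
multiplicatively optimal for the constructive $0$-supergales.
\end{theorem}

Lutz's optimal $s$-supergale is $\bd^{(s)}(w)=2^{s|w|}\M(w)$. The a
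priori complexity of $w$ is $\KM(w)=\lceil-\log\M(w)\rceil$. We use it
to grade the failure of optimality.

\begin{definition}
Let $g:\N\to\N$ be nondecreasing.
\begin{enumerate}
\item An $s$-gale $d$ has \emph{loss $g$} if, for some $\alpha>0$ and
all $w$,
$$d(w)\ge\alpha\,2^{-g(\KM(w))}\,\bd^{(s)}(w).$$
\item An oracle $A$ has \emph{compression loss $g$} if, for all $x$,
$$K^A(x)\le K'(x)+g(K'(x))+O(1).$$
\end{enumerate}
\end{definition}

A gale has bounded loss exactly when it is multiplicatively optimal for
the constructive supergales of its exponent.

Let $\varphi_e$ be the $e$th partial computable function, and let
$$D=\{S\in\C\mid S[e]\ne\varphi_e(e)\text{ whenever $\varphi_e(e)$ is
defined}\}.$$

\begin{definition}
An oracle $A$ has \emph{PA degree} if it computes a member of $D$. It is
\emph{high} if $A'$ computes $\emptyset''$. It is \emph{almost
everywhere dominating} if, for almost every $Z$, each $Z$-computable
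function is dominated by an $A$-computable function.
\end{definition}

We use three known theorems about these oracles.

\begin{theorem}[Franklin, Stephan, and Yu \cite{FSY}]\label{th:fsy}
An oracle of PA degree computes a measure $\mu$ with $\mu(w)\ge\M(w)$
for all $w$.
\end{theorem}

\begin{theorem}[Jockusch \cite{Jockusch}]\label{th:jockusch}
If $A$ is high, some uniformly $A$-computable list of total functions
includes every total computable function. Some uniformly $A$-computable
list of binary sequences includes every computable sequence if and only
if $A$ is high or has PA degree.
\end{theorem}

\begin{theorem}[Kjos-Hanssen \cite{KH}; Kjos-Hanssen, Miller, and
Solomon \cite{KMS}]\label{th:kms}
The following are equivalent.
\begin{enumerate}[\rm(1)]
\item $A$ is almost everywhere dominating.
\item $K^A(x)\le K'(x)+O(1)$ for all $x$.
\item There is an $A$-computable tree $T$ with $\Pr([T])>0$ all of whose
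paths are Martin-L\"of random relative to $\emptyset'$.
\end{enumerate}
\end{theorem}

\begin{remark}
V'yugin \cite{Vyugin} showed that an algorithm can print, with positive
probability, a sequence that is random for no computable measure.
Bienvenu and Porter \cite{BP} gave a nonnegligible $\Pi^0_1$ class that
is null for every computable measure. Either result shows that every
computable measure has a nonnegligible null set. Theorem \ref{th:main}
identifies the oracles whose computable measures share this defect.
\end{remark}

\section{Building Gales}

The first lemma relates constructive measures to computable ones.

\begin{lemma}\label{le:sum}
Every $A$-constructive measure $\mu$ is a sum $\sum_j\nu_j$ of measures
whose values are rational and exactly $A$-computable, uniformly in $j$.
Hence some $A$-computable measure has the same null sets as $\mu$.
\end{lemma}

\begin{proof}
We may assume that $\mu(\lambda)>0$. Take an $A$-computable sequence of
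positive rationals $q_j$ with sum $\mu(\lambda)$. Suppose that
$\mu'=\mu-\sum_{i<j}\nu_i$ is an $A$-constructive measure of total mass
$\sum_{i\ge j}q_i$. Put $\nu_j(\lambda)=q_j$. We maintain the condition
that $\nu_j(w)=0$ or $\nu_j(w)<\mu'(w)$. Since
$\mu'(w)=\mu'(w0)+\mu'(w1)$, a value satisfying the condition at $w$
splits into two nonnegative rationals satisfying it at $w0$ and $w1$,
and $A$ can search for such a split. This defines $\nu_j\le\mu'$.

The measure $\sum_j\nu_j$ is at most $\mu$ and has the same total mass,
so it equals $\mu$. The measure $\sum_j2^{-j}\nu_j$ is $A$-computable
and has the same null sets.
\end{proof}

The function $\rho_\Phi$ can fail to be a measure only because $\Phi$
can stall. An oracle that raises an alarm at every stall repairs this,
provided that it does not raise too many false alarms.

\begin{lemma}\label{le:restart}
Let $\Phi$ be an algorithm. Let $W_0,W_1,\ldots$ be uniformly
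$\Sigma^0_1(A)$ classes with $\sum_n\Pr(W_n)<\infty$ such that
$Z\in W_n$ whenever $|\Phi(Z)|=n$. Then there is, uniformly in these
data, an $A$-constructive measure $\mu\ge\rho_\Phi$ with
$$\mu(\lambda)\le1+\sum_n\Pr(W_n).$$
Moreover, every negligible set is $\mu$-null.
\end{lemma}

\begin{proof}
Let $E_0=\C$, and for $n\ge1$ let
$E_n=\{Z\in W_{n-1}\mid |\Phi(Z)|\ge n\}$. For $Z\in E_n$, define
$\Theta_n(Z)$ with oracle $A$ as follows. Print the first $n$ bits of
$\Phi(Z)$. Having printed $k\ge n$ bits, wait until $\Phi(Z)$ supplies
another bit or $Z$ is seen to be in $W_k$. If the bit comes first, print
it and continue. Otherwise print zeros forever.

Each wait ends, by the hypothesis on $W_k$, so $\Theta_n(Z)$ is
infinite. Thus
$$\mu(w)=\sum_n\Pr[Z\in E_n\text{ and }w\prefix\Theta_n(Z)]$$
defines a measure with the stated bound on its mass. The events in the
sum are uniformly $\Sigma^0_1(A)$, so $\mu$ is $A$-constructive.

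Suppose that $w\prefix\Phi(Z)$, and let $n\le|w|$ be greatest with
$Z\in E_n$. Then $Z\notin W_k$ for $n\le k<|w|$, so
$w\prefix\Theta_n(Z)$. It follows that $\mu(w)\ge\rho_\Phi(w)$.

Finally, $\Theta_n(Z)$ either equals $\Phi(Z)$ or is eventually zero. A
negligible set is $\gamma_\Phi$-null and has no computable member, so it
is $\mu$-null.
\end{proof}

\begin{theorem}\label{th:build}
If $A$ is almost everywhere dominating, there is an $A$-constructive
measure $\mu\ge\M$ that vanishes on every negligible set.
\end{theorem}

\begin{proof}
Let $\M=\rho_\Phi$ and $H_n=\{Z\mid|\Phi(Z)|\ge n\}$. Using
$\emptyset'$, find clopen sets $B_n\subseteq H_{n+1}$ with
$\Pr(H_{n+1}\setminus B_n)\le2^{-n}$. The open set $H_n\setminus B_n$
contains every $Z$ with $|\Phi(Z)|=n$, and
$$\sum_n\Pr(H_n\setminus B_n)
\le\sum_n\bigl(\Pr[|\Phi(Z)|=n]+2^{-n}\bigr)\le3.$$
There is a $\emptyset'$-c.e.\ set $I$ such that $H_n\setminus B_n$ is
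the disjoint union of the cylinders $\C_u$ with $(n,u)\in I$. The coding
theorem gives $K'(n,u)\le|u|+O(1)$ on $I$. By Theorem \ref{th:kms},
there is an integer $c$ with $K^A(n,u)\le|u|+c$ on $I$. Let
$$W_n=\bigcup\{\C_u\mid K^A(n,u)\le|u|+c\}.$$
Then $W_n\supseteq H_n\setminus B_n$, and $\sum_n\Pr(W_n)\le2^c$ by
Kraft's inequality. Apply Lemma \ref{le:restart}.
\end{proof}

For unbounded losses we will apply Lemma \ref{le:restart} to algorithms
that toss finitely many coins.

\begin{lemma}\label{le:tokens}
Uniformly in $k$, there is an algorithm $\Phi_k$ that reads only
$Z\res(k+1)$ and satisfies $\rho_{\Phi_k}(w)\ge\M(w)/2$ whenever
$\KM(w)\le k$.
\end{lemma}

\begin{proof}
Let $N(w)$ be the greatest integer strictly below $2^{k+1}\M(w)$. This
function is constructive, and $N(w0)+N(w1)\le N(w)$. Place $2^{k+1}$
tokens at $\lambda$, and examine each string $wb$ infinitely often. If
fewer than $N(wb)$ tokens are seen to have reached $wb$ and a token
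rests at $w$, move one token from $w$ to $wb$.

No nonempty $w$ is reached by more than $N(w)$ tokens. By induction on
length, every $w$ is eventually reached by at least $N(w)$ tokens. Let
$\Phi_k$ choose a token at random and print its path. If $\KM(w)\le k$,
then $2^{k+1}\M(w)\ge2$, so $N(w)\ge2^k\M(w)$.
\end{proof}

\section{Defeating Gales}

A supergale can postpone a bet until a computation halts, whereas a gale
must place its capital even if the computation never halts. We exploit
this by making the gale guess a member of $D$ while it waits.

\begin{definition}
A measure $\mu$ \emph{avoids $D$} if $\mu(wD)=0$ for every string $w$.
\end{definition}

\begin{notation}
Let $D_t$ be the set of $S$ for which no $\varphi_e(e)$ with $e<t$ halts
within $t$ steps with value $S[e]$. These clopen sets decrease to
$D_\infty=D$. For finite $t$, let $\tau_t$ be the first string of length
$t$ with $\C_{\tau_t}\subseteq D_t$.
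\end{notation}

The next lemma uses the majority argument of Jockusch and Soare
\cite{JS}.

\begin{lemma}\label{le:avoid}
If $A$ does not have PA degree, every $A$-constructive measure avoids
$D$.
\end{lemma}

\begin{proof}
Suppose that $\mu$ is $A$-constructive and $\mu(wD)>0$. Choose a finite
$t$ with $\mu(wD_t)<2\mu(wD)$. In a partition of $wD_t$ into cylinders,
some $\C_v$ satisfies
$$\mu(\C_v\setminus wD)<\eta<\mu(v)/2$$
for a rational $\eta$. Given $e$, the oracle can find a bit $b$ with
$\mu\{S\in\C_v\mid S[|w|+e]=b\}>\eta$. This set meets $wD$, so $b$ is
not the value of $\varphi_e(e)$. Hence $A$ computes a member of $D$.
\end{proof}

Let $T$ be a c.e.\ tree. Write $t(y)$ for the stage at which $y$ enters
$T$, with $t(y)=\infty$ if $y\notin T$. Let
$T^+=\{zb\mid z\in T,\ b\in\{0,1\}\}$. Define strings $\sigma(y)$ for
$y\in T^+$ and $\bar\sigma(y)$ for $y\in T$ by
$$\bar\sigma(\lambda)=\lambda,\qquad
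\sigma(zb)=\bar\sigma(z)\,b,\qquad
\bar\sigma(zb)=\sigma(zb)\,\tau_{t(zb)}.$$
Let $\Gamma_T$ be the algorithm that, for $n=1,2,\ldots$, extends its
output to $\sigma(Z\res n)$, waits for $Z\res n$ to enter $T$, and then
extends its output to $\bar\sigma(Z\res n)$. Its output is infinite
exactly when $Z\in[T]$. Incomparable members of $T^+$ have incomparable
images under $\sigma$.

\begin{lemma}\label{le:padding}
Let $T$ be a c.e.\ tree.
\begin{enumerate}[\rm(1)]
\item The sets $O_y=\sigma(y)(\C\setminus D_{t(y)})$, for $y\in T^+$,
are pairwise disjoint and uniformly $\Sigma^0_1$. If $\mu$ avoids $D$
and $y\in T^+\setminus T$, then $\mu(O_y)=\mu(\sigma(y))$.
\item Let $\nu$ be an $A$-computable measure that avoids $D$. From
$y\in T^+$ and a rational $\epsilon>0$, the oracle $A$ computes a stage
$\delta(y,\epsilon)$ such that
$$\delta(y,\epsilon)\le t(y)<\infty
\quad\Longrightarrow\quad\nu(\bar\sigma(y))<\epsilon.$$
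\end{enumerate}
\end{lemma}

\begin{proof}
(1) The set $O_y$ is the union of the clopen sets
$\sigma(y)(\C\setminus D_t)$ over finite $t\le t(y)$, and the relation
$t\le t(y)$ is decidable. If $y$ and $y'$ are incomparable, then $O_y$
and $O_{y'}$ lie in disjoint cylinders. If $y$ is a proper prefix of
$y'$, then $y\in T$ and
$O_{y'}\subseteq\C_{\bar\sigma(y)}\subseteq\sigma(y)D_{t(y)}$, which
misses $O_y$. For $y\notin T$ we have
$\C_{\sigma(y)}\setminus O_y=\sigma(y)D$.

(2) Search for a stage $\delta$ with $\nu(\sigma(y)D_\delta)<\epsilon$.
One exists because $\nu(\sigma(y)D)=0$. If $\delta\le t(y)<\infty$, then
$\C_{\bar\sigma(y)}\subseteq\sigma(y)D_\delta$.
\end{proof}

Each bit printed by $\Gamma_T$ is either a fresh coin toss or a partial
computable function of the preceding bits. We need terminology for this
situation.

\begin{definition}
A \emph{pattern} is a pair $(F,\psi)$, where $F$ is a decidable set of
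strings and $\psi$ is a partial computable function from strings to
bits. A sequence $X$ \emph{follows} the pattern if $\psi(X\res n)=X[n]$
whenever $X\res n\notin F$. For such an $X$, let
$f(n)=|\{i<n\mid X\res i\in F\}|$. We say that $X$ \emph{escapes} a
measure $\mu$ if
$$\liminf_{n\to\infty}2^{f(n)}\mu(X\res n)=0.$$
\end{definition}

For outputs of $\Gamma_T$ we always use the following pattern. Let
$F=\{\bar\sigma(z)\mid z\in T\}$. When $\sigma(y)\prefix w$ and $w$ is a
proper prefix of $\bar\sigma(y)$, let $\psi(w)$ be the next bit of
$\bar\sigma(y)$. The set $F$ is decidable because $|\bar\sigma(z)|$
bounds both $|z|$ and the entry stages of the nonempty prefixes of $z$.
For $Z\in[T]$, the sequence $\Gamma_T(Z)$ follows this pattern, and
$f(|\bar\sigma(Z\res n)|)=n$.

\begin{theorem}\label{th:singular}
There is a c.e.\ tree $T$ with $\Pr([T])>0$ and the following property.
Suppose that $A$ is not almost everywhere dominating and that $\mu$ is
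an $A$-constructive measure that avoids $D$. Then $\mu$ and
$\gamma_{\Gamma_T}$ are mutually singular, and $\Gamma_T(Z)$ escapes
$\mu$ for almost every $Z\in[T]$.
\end{theorem}

\begin{proof}
A universal Martin-L\"of test relative to $\emptyset'$ gives a
$\emptyset'$-computable tree $R$ with $\Pr([R])>0$ whose paths are all
random relative to $\emptyset'$. Let $R_t$ be a computable approximation
to $R$. Put $z$ into $T$ if, for some $t\ge|z|$, all prefixes of $z$ are
in $R_t$. Then $T$ is a c.e.\ tree containing $R$. A string outside $R$
belongs to only finitely many $R_t$, so it has only finitely many
extensions in $T$. Thus $[T]=[R]$.

By Lemma \ref{le:sum}, take an $A$-computable measure $\nu$ with the
same null sets as $\mu$. It avoids $D$, so Lemma \ref{le:padding}(2)
supplies a function $\delta$. Call $y\in T^+$ \emph{$j$-late} if
$t(y)\ge\delta(y,2^{-j}4^{-|y|})$. Let $T_j$ consist of the members of
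$T$ with no $j$-late prefix. The tree $T_j$ is $A$-computable: test the
nonempty prefixes of a string in order of length, noting that a prefix
which passes is in $T$, so that the next one is in $T^+$. Theorem
\ref{th:kms} now gives $\Pr([T_j])=0$.

Let $V_j$ be the union of the cylinders $\C_{\bar\sigma(y)}$ over the
$j$-late strings $y\in T$. Then
$$\nu(V_j)\le\sum_{y\ne\lambda}2^{-j}4^{-|y|}=2^{-j},$$
and $\Gamma_T(Z)\in V_j$ for every $Z\in[T]\setminus[T_j]$. Therefore
$\gamma=\gamma_{\Gamma_T}$ is concentrated on the $\mu$-null set
$\bigcap_jV_j$.

An infinite output of $\Gamma_T$ extends $\bar\sigma(z)$ only if the
coin sequence extends $z$. Hence $\gamma(\bar\sigma(z))\le2^{-|z|}$, and
singularity gives
$$2^n\mu(\bar\sigma(Z\res n))\le
\frac{\mu(\bar\sigma(Z\res n))}{\gamma(\bar\sigma(Z\res n))}
\longrightarrow0$$
for almost every $Z\in[T]$.
\end{proof}

The next lemma turns an escape, however slow, into a failure of strong
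success.

\begin{lemma}\label{le:strong}
Let $0<s<1$. To each $s$-gale $d$ one can assign a measure $\hat d$,
which is $A$-constructive or $A$-computable whenever $d$ is, so that the
following holds. Let $\D$ be a countable class of $s$-gales. Suppose
that $X$ follows a pattern $(F,\psi)$ and escapes $\hat d$ for every
$d\in\D$. Then there is a sequence on which a constructive
$s$-supergale succeeds strongly and no member of $\D$ does. If $\psi$ is
total, this supergale can be taken to be a gale.
\end{lemma}

\begin{proof}
Fix an integer $q$ with $qs\ge4$ and $q(1-s)\ge3$. Choose a computable
sequence of integers $b_n$ with $b_0=0$ and $|b_n-qsn|<1$. Then
$2\le b_{n+1}-b_n\le q-1$. Let $\hat d$ be the image of the measure
$2^{-s|w|}d(w)$ under the map $S\mapsto S[0]S[q]S[2q]\cdots$.

For $Y\in\C$, form $S(X,Y)$ from blocks of length $q$. Block $n$ starts
with $X[n]$. It continues with the next $b_{n+1}-b_n$ unused bits of
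$Y$, or one fewer if $X\res n\in F$, and is completed by zeros. The
first $n$ blocks use $v(n)=b_n-f(n)\ge n$ bits of $Y$. We show that
$S(X,Y)$ has the required properties for a comeager set of $Y$.

Consider the following algorithm $\Phi$. It chooses $m\ge1$ with
probability $2^{-m}$. It generates $Y'$ with zeros in positions
$m,\ldots,3m-1$ and coin tosses elsewhere. It generates $X'$ by tossing
a coin after strings in $F$ and applying $\psi$ after other strings. It
prints $S(X',Y')$ one block at a time. Let
$d^*(w)=2^{s|w|}\rho_\Phi(w)$. This is a constructive $s$-supergale, and
it is a gale if $\psi$ is total.

If $Y$ has zeros in positions $m,\ldots,3m-1$ and $v(n)\ge3m$, then
$$\rho_\Phi(S(X,Y)\res qn)\ge2^{-m}\,2^{-f(n)}\,2^{2m-v(n)}=2^{m-b_n}.$$
Since $\rho_\Phi$ does not increase along a sequence, $d^*$ is at least
$2^{m-1-q}$ on all sufficiently long prefixes of $S(X,Y)$. The sequences
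$Y$ with infinitely many such $m$ form a comeager set, and for each of
them $d^*$ succeeds strongly on $S(X,Y)$.

Now fix $d\in\D$ and a string $y$. For large $n$, the extensions of $y$
to length $v(n)$ give $2^{v(n)-|y|}$ distinct values of $S(X,Y)\res qn$,
all with the block starts $X\res n$. One of these strings $w$ satisfies
$$d(w)\le2^{qsn}\,2^{|y|-v(n)}\,\hat d(X\res n)
\le2^{|y|+1}\,2^{f(n)}\,\hat d(X\res n).$$
The right side is below $1$ for infinitely many $n$. Hence, for each
$N$, the open set of $Y$ such that $d(S(X,Y)\res qn)<1$ for some
$n\ge N$ is dense. The Baire category theorem completes the proof.
\end{proof}

\section{The Strength of Optimal Gales}

We can now prove the characterization.

\begin{theorem}\label{th:main}
For every oracle $A$ and computable $s\in(0,1)$, the following are
equivalent.
\begin{enumerate}[\rm(1)]
\item $A$ has PA degree or is almost everywhere dominating.
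\item Some $A$-constructive $s$-gale is multiplicatively optimal for the
constructive $s$-supergales.
\item Whenever a constructive $s$-supergale succeeds strongly on a
sequence, so does some $A$-constructive $s$-gale.
\item There is an $A$-computable measure whose null Borel sets are all
negligible.
\item There is an $A$-computable universal predictor.
\end{enumerate}
The equivalence of {\rm(1)} and {\rm(2)} holds for every computable
$s\ge0$.
\end{theorem}

\begin{proof}
Theorems \ref{th:fsy} and \ref{th:build} show that (1) implies (2), and
(2) immediately implies (3).

Assume (2), and let $\mu$ be the corresponding measure. For each $\Phi$
there is $\alpha>0$ with
$\mu(w)\ge\alpha\rho_\Phi(w)\ge\alpha\gamma_\Phi(w)$ for all $w$. Hence
$\mu\ge\alpha\gamma_\Phi$ on Borel sets, and Lemma \ref{le:sum} gives
(4).

The step from (4) to (5) is the merging argument of Blackwell and Dubins
\cite{BD}. Let $\nu$ witness (4). No cylinder is negligible, so
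$\pi(w)=\nu(w1)/\nu(w)$ is defined and $A$-computable. Each
$\gamma_\Phi$ is absolutely continuous with respect to $\nu$, so
$\gamma_\Phi(S\res n)/\nu(S\res n)$ has a positive finite limit for
$\gamma_\Phi$-almost every $S$. The conditional probabilities that the
two measures assign to $S[n]$ then have ratio tending to $1$, and hence
difference tending to $0$. Thus $\pi$ is universal.

It remains to refute (3) and (5) when (1) fails. Let $T$ be the tree of
Theorem \ref{th:singular} and let $\gamma=\gamma_{\Gamma_T}$, which is
nonzero. There are countably many $A$-constructive measures, and all of
them avoid $D$ by Lemma \ref{le:avoid}. Consequently,
\begin{equation}\label{eq:escape}
\text{$\gamma$-almost every $X$ escapes every $A$-constructive measure.}
\end{equation}
Lemma \ref{le:strong}, applied to the class of all $A$-constructive
$s$-gales, refutes (3).

Suppose that $\pi$ is an $A$-computable universal predictor. Choose an
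$A$-computable bit $\beta(w)$ that is $1$ when $\pi(w)>2/3$ and $0$ when
$\pi(w)<1/3$. Let $(F,\psi)$ be the pattern of $\Gamma_T$. Define an
$A$-computable probability measure $\nu_m$ by tossing a coin after $w$
if $w\in F$ or $|w|<m$, and appending $\beta(w)$ otherwise.

After a string $w\notin F$ with $\gamma(w)>0$, the bit $\psi(w)$ has
conditional $\gamma$-probability $1$. So for $\gamma$-almost every $X$
there is an $m$ such that $\beta(X\res n)=X[n]$ whenever $n\ge m$ and
$X\res n\notin F$. Then $\nu_m(X\res n)\ge2^{-m-f(n)}$ for all $n$,
contrary to \eqref{eq:escape}.

The last assertion holds because (2) does not depend on $s$.
\end{proof}

It matters in (3) that the two exponents are equal. Constructive strong
dimension allows an arbitrarily small increase in the exponent, and it
is the same for gales and supergales \cite{AHLM}.

If the measure in (4) must also vanish on the negligible sets, the PA
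alternative disappears.

\begin{corollary}\label{co:negligible}
An oracle computes a measure whose null Borel sets are exactly the
negligible sets if and only if it is almost everywhere dominating.
\end{corollary}

\begin{proof}
The measure of Theorem \ref{th:build} has exactly these null sets, and
Lemma \ref{le:sum} replaces it by an $A$-computable one. Conversely, let
$\nu$ be an $A$-computable measure with exactly these null sets. The
sequences of PA degree have probability zero \cite{JS}, so each $wD$ is
negligible and $\nu$ avoids $D$. If $A$ were not almost everywhere
dominating, Theorem \ref{th:singular} would give a nonnegligible
$\nu$-null set.
\end{proof}

We turn to unbounded losses.

\begin{notation}
For nondecreasing $g:\N\to\N$, let
$$G(k)=g\bigl(k+3\lceil\log(k+2)\rceil\bigr),\qquad
g^*(k)=G(k)+4\lceil\log(G(k)+2)\rceil.$$
\end{notation}

\begin{theorem}\label{th:transfer}
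Let $s\ge0$ be computable, and let $g$ be computable, nondecreasing, and
unbounded.
\begin{enumerate}[\rm(1)]
\item If $A$ has compression loss $g$, then some $A$-constructive
$s$-gale has loss $g^*$.
\item If $A$ does not have PA degree and some $A$-constructive $s$-gale
has loss $g$, then $A$ has compression loss $g^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
List the integers $k$ with $G(k)<G(k+1)$ as $k_0<k_1<\cdots$. This
sequence is computable, and $j\le k_j$ and $j\le G(k_j)$. If $j$ is
least with $k\le k_j$, then
\begin{equation}\label{eq:scale}
G(k_j)=G(k)\quad\text{and}\quad j\le G(k).
\end{equation}
For each constant $c$ and all large $j$, every $\ell\in\N$ satisfies
\begin{equation}\label{eq:slack}
\ell\le k_j+2\log(j+2)+c\quad\Longrightarrow\quad g(\ell)\le G(k_j).
\end{equation}
Fix a computable prefix-free code $j\mapsto\langle j\rangle$ of length
at most $2\log(j+2)+O(1)$.

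(1) Consider the algorithm $\Phi_{k_j}$ of Lemma \ref{le:tokens}.
Suppose that its output on the coin string $u\in\{0,1\}^{k_j+1}$ has
finite length $n$. Then $\emptyset'$ finds $n$ from $\langle j\rangle u$,
so $K'(j,u,n)\le k_j+2\log(j+2)+O(1)$. There are finitely many such
triples for each $j$. By \eqref{eq:slack} and the hypothesis, there is
an integer $c$ such that all of them satisfy
$$K^A(j,u,n)\le\ell_j,\qquad\text{where }
\ell_j=k_j+G(k_j)+2\lceil\log(j+2)\rceil+c.$$
Let $W_{j,n}$ be the union of the cylinders $\C_u$ with $|u|=k_j+1$ and
$K^A(j,u,n)\le\ell_j$. Then $\sum_n\Pr(W_{j,n})\le2^{\ell_j-k_j}$. Lemma
\ref{le:restart} gives uniformly $A$-constructive measures
$\mu_j\ge\rho_{\Phi_{k_j}}$ of mass $O(2^{G(k_j)}(j+2)^2)$. Thus
$$\mu=\sum_j2^{-G(k_j)}(j+2)^{-4}\mu_j$$
has finite mass and is $A$-constructive. If $\KM(w)=k$, then Lemma
\ref{le:tokens} and \eqref{eq:scale} give
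$\mu(w)\ge2^{-g^*(k)}\M(w)/2$.

(2) The measure $\mu$ corresponding to the gale avoids $D$, and for some
$\alpha>0$ it satisfies
\begin{equation}\label{eq:loss}
\mu(w)\ge\alpha\,2^{-\KM(w)-g(\KM(w))}.
\end{equation}
Let $\emptyset'_t$ be the part of $\emptyset'$ enumerated by stage $t$.
Let $x_t(u)$ be the output of $U^{\emptyset'_t}$ if it halts on a prefix
of $u$ within $t$ steps, and let $x_t(u)=\bot$ otherwise. The strings
$\langle j\rangle u$ with $|u|=k_j$ form a prefix-free set. Let $T$
consist of their proper prefixes, together with the strings
$\langle j\rangle u0^i$ such that $x_t(u)\ne x_{t+1}(u)$ for some
$t\ge i$. This is a c.e.\ tree.

Define the partial computable function
$h(\langle j\rangle u0^i)=x_i(u)$. With $O_y$ as in Lemma
\ref{le:padding}, put
$$p(x)=\sum_{y\in T^+,\ h(y)=x}\mu(O_y).$$
The function $p$ is $A$-constructive, and $\sum_xp(x)\le\mu(\lambda)$
because the sets $O_y$ are disjoint.

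Let $K'(x)=k$, and let $j$ be least with $k\le k_j$. A shortest
$\emptyset'$-program for $x$ has $2^{k_j-k}$ extensions $u$ of length
$k_j$. For each of them, $x_t(u)=x$ for all large $t$. Let $y_u$ be the
shortest string $\langle j\rangle u0^i$ outside $T$. Then
$y_u\in T^+\setminus T$ and $h(y_u)=x$.

The algorithm that reads $\langle j\rangle u$ from its coins and runs
$\Gamma_T$ on $\langle j\rangle u0^\infty$ prints $\sigma(y_u)$. Hence
$\KM(\sigma(y_u))\le k_j+2\log(j+2)+O(1)$. By Lemma \ref{le:padding}(1),
\eqref{eq:slack}, and \eqref{eq:loss}, there is a constant $\alpha'>0$
such that, for large $j$,
$$\mu(O_{y_u})=\mu(\sigma(y_u))\ge\alpha'\,2^{-k_j-G(k_j)}(j+2)^{-2}.$$
Summing over $u$ and using \eqref{eq:scale}, we obtain
$p(x)\ge\alpha'2^{-k-g^*(k)}$ for all but finitely many $x$. The coding
theorem gives compression loss $g^*$.
\end{proof}

For regular rates, such as $k$, $\lceil\sqrt k\rceil$, and
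$\lceil\log(k+1)\rceil$, the leading coefficient is determined exactly.

\begin{corollary}\label{co:rate}
Let $s$ and $g$ be as in Theorem \ref{th:transfer}, with
$G(k)/g(k)\to1$, and suppose that $A$ does not have PA degree. The
infimum of the rationals $\theta>0$ for which some $A$-constructive
$s$-gale has loss $\lceil\theta g\rceil$ equals
$$\limsup_{|x|\to\infty}\frac{\max\{0,\,K^A(x)-K'(x)\}}{g(K'(x))},$$
where $\inf\emptyset=\infty$.
\end{corollary}

\begin{proof}
Since $K'(x)\to\infty$, the displayed number is the infimum of the
rationals $\theta>0$ for which $A$ has compression loss
$\lceil\theta g\rceil$. We have
$\lceil\theta g\rceil^*=(\theta+o(1))g$, and neither kind of loss is
affected by additive constants. Apply both parts of Theorem
\ref{th:transfer}.
\end{proof}

Recall from \cite{Simpson} that $\emptyset'$ is \emph{jump traceable by
$A$} if every partial $\emptyset'$-computable function $\xi$ has a
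trace: a uniformly $A$-c.e.\ family of sets $L_n$, with computably
bounded sizes, such that $\xi(n)\in L_n$ whenever $\xi(n)$ is defined.

\begin{corollary}\label{co:trace}
Let $s\ge0$ be computable. Some $A$-constructive $s$-gale has loss $g$
for a computable $g$ if and only if $A$ has PA degree or $\emptyset'$ is
jump traceable by $A$.
\end{corollary}

\begin{proof}
We may enlarge $g$ to be unbounded. By Theorems \ref{th:fsy} and
\ref{th:transfer}, it suffices to check that jump traceability is
equivalent to having a computable compression loss. Given such a loss,
$K^A(\xi(n))$ has a computable bound, since $K'(\xi(n))\le n+O(1)$. The
values whose complexity is within this bound form a trace. Conversely,
given a trace of $U^{\emptyset'}$, we can describe $x$ by a shortest
$\emptyset'$-program and the position of $x$ in the enumeration of that
program's trace. This bounds $K^A(x)$ by a computable function of
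$K'(x)$.
\end{proof}

With no restriction on the rate, we reach the oracles that can dominate
the constructive gales.

\begin{theorem}\label{th:high}
For every oracle $A$ and computable $s\in(0,1)$, the following are
equivalent.
\begin{enumerate}[\rm(1)]
\item $A$ has PA degree or is high.
\item Some $A$-constructive $s$-gale is multiplicatively optimal for the
constructive $s$-gales.
\item A single $A$-constructive $s$-gale succeeds strongly wherever any
constructive $s$-gale does.
\item Some $A$-constructive $s$-gale has loss $g$ for some nondecreasing
$g:\N\to\N$.
\end{enumerate}
The equivalence of {\rm(1)}, {\rm(2)}, and {\rm(4)} holds for every
computable $s\ge0$.
\end{theorem}

\begin{proof}
For (1)$\Rightarrow$(2), Theorem \ref{th:fsy} lets us assume that $A$ is
high. Read the $e$th function on the list in Theorem \ref{th:jockusch}
as an array of nonnegative rationals $\nu_{e,j}(w)$, and repair it as
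follows. In order of $j$, replace $\nu_{e,j}(\lambda)$ by zero if it
would bring the sum of these values above $1$. In order of $|w|$,
replace the values at $w0$ and $w1$ by half the value at $w$ if they do
not add up to it. Then $\sum_e2^{-e}\sum_j\nu_{e,j}$ is an
$A$-constructive measure. By Lemma \ref{le:sum}, every constructive
measure of mass at most $1$ is one of the inner sums. This proves (2).

Clearly (2) implies (3). Under (2), every computable sequence is an atom
of the corresponding measure $\mu$. By Lemma \ref{le:tokens}, the
strings $w$ with $\KM(w)\le k$ are prefixes of finitely many computable
sequences. Hence $\mu$ has a positive lower bound on these strings,
which gives (4).

Each of (3) and (4) yields an $A$-constructive measure with an atom at
every computable $X$. For (4), this holds because $\KM(X\res n)$ is
bounded. For (3), let $d$ be the given gale. The sequence $X$ follows
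the pattern with $F=\emptyset$ and $\psi(w)=X[|w|]$. If $X$ were not an
atom of $\hat d$, it would escape $\hat d$, and Lemma \ref{le:strong}
would contradict (3).

Write such a measure as $\sum_j\nu_j$ by Lemma \ref{le:sum}. For each
$j$ and $w$, extend $w$ by always choosing the child of larger
$\nu_j$-measure, breaking ties with $0$. This gives a uniformly
$A$-computable list of sequences. Every computable $X$ is listed, since
$\nu_j(\{X\})>\nu_j(w)/2$ for some $j$ and some $w\prefix X$. Theorem
\ref{th:jockusch} gives (1). Finally, (2) and (4) do not depend on $s$.
\end{proof}

\begin{corollary}\label{co:ce}
Let $s\ge0$ be computable. There is an incomplete c.e.\ set $A$ such
that some $A$-constructive $s$-gale is multiplicatively optimal for the
constructive $s$-supergales. There is a c.e.\ set $B$ such that some
$B$-constructive $s$-gale is multiplicatively optimal for the
constructive $s$-gales, but none is for the constructive
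$s$-supergales.
\end{corollary}

\begin{proof}
Cholak, Greenberg, and Miller \cite{CGM} constructed an incomplete c.e.\
set $A$ that is almost everywhere dominating. Binns, Kjos-Hanssen,
Lerman, and Solomon \cite{BKLS} constructed a high c.e.\ set $B$ that is
not. The set $B$ is incomplete, so by Arslanov's completeness criterion
it does not have PA degree. Apply Theorems \ref{th:main} and
\ref{th:high}.
\end{proof}

The last theorem shows that enumeration is essential in Theorem
\ref{th:main}(3). It strengthens the theorem of Greenberg, Miller, and
Nies \cite{GMN}, which derives PA degree from multiplicative domination.

\begin{theorem}\label{th:computable}
Let $s\in(0,1)$ be computable. An oracle $A$ has PA degree if and only
if, whenever a constructive $s$-supergale succeeds strongly on a
sequence, so does some $A$-computable $s$-gale.
\end{theorem}

\begin{proof}
One direction is Theorem \ref{th:fsy}. Suppose that $A$ does not have PA
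degree. Call a string \emph{closed} if it is a concatenation, possibly
empty, of words $1^k0$ with $k\in\emptyset'$. The strings $z1^k$ with
$z$ closed and $k\in\N$ form a c.e.\ tree $T$.

Fix a closed $z$, an $A$-computable measure $\nu$, and a rational
$\epsilon>0$. Each $y_k=z1^k0$ is in $T^+$, and it is in $T$ exactly
when $k\in\emptyset'$. Take $\delta$ from Lemmas \ref{le:avoid} and
\ref{le:padding}(2). If $t(y_k)<\delta(y_k,\epsilon2^{-|y_k|})$ for
every $k\in\emptyset'$, then $A$ would compute $\emptyset'$ and have PA
degree. So $z$ has a closed proper extension $y$ with
$2^{|y|}\nu(\bar\sigma(y))<\epsilon$.

Make such an extension for each of the countably many pairs
$(\nu,\epsilon)$ in turn. The result is a path $Z\in[T]$ such that
$\Gamma_T(Z)$ escapes every $A$-computable measure. Apply Lemma
\ref{le:strong} to the class of $A$-computable $s$-gales.
\end{proof}

Two questions are not settled by these arguments.
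\begin{enumerate}
\item The correspondence between loss and compression loss is exact for
bounded $g$. Can $g^*(k)$ be replaced by $g(k+O(1))$ in Theorem
\ref{th:transfer}?
\item For $0<s<1$, which oracles satisfy the condition of Theorem
\ref{th:computable} when strong success is replaced by ordinary success,
that is, by unbounded capital?
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{AHLM}
K.~B. Athreya, J.~M. Hitchcock, J.~H. Lutz, and E.~Mayordomo.
Effective strong dimension in algorithmic information and computational
complexity. {\em SIAM Journal on Computing}, 37:671--705, 2007.

\bibitem{BDS}
L.~Bienvenu, V.~Delle~Rose, and T.~Steifer.
Probabilistic vs deterministic gamblers. arXiv:2112.04460, 2021.

\bibitem{BP}
L.~Bienvenu and C.~P. Porter.
Deep $\Pi^0_1$ classes. {\em Bulletin of Symbolic Logic}, 22:249--286,
2016.

\bibitem{BKLS}
S.~Binns, B.~Kjos-Hanssen, M.~Lerman, and R.~Solomon.
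On a conjecture of Dobrinen and Simpson concerning almost everywhere
domination. {\em Journal of Symbolic Logic}, 71:119--136, 2006.

\bibitem{BD}
D.~Blackwell and L.~Dubins.
Merging of opinions with increasing information.
{\em Annals of Mathematical Statistics}, 33:882--886, 1962.

\bibitem{CGM}
P.~Cholak, N.~Greenberg, and J.~S. Miller.
Uniform almost everywhere domination.
{\em Journal of Symbolic Logic}, 71:1057--1072, 2006.

\bibitem{DS}
N.~L. Dobrinen and S.~G. Simpson.
Almost everywhere domination.
{\em Journal of Symbolic Logic}, 69:914--922, 2004.

\bibitem{DGL}
R.~Downey, E.~Griffiths, and G.~LaForte.
On Schnorr and computable randomness, martingales, and machines.
{\em Mathematical Logic Quarterly}, 50:613--627, 2004.

\bibitem{DH}
R.~G. Downey and D.~R. Hirschfeldt.
{\em Algorithmic Randomness and Complexity}. Springer, 2010.

\bibitem{Fenner}
S.~A. Fenner.
Gales and supergales are equivalent for defining constructive Hausdorff
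dimension. arXiv:cs/0208044, 2002.

\bibitem{FSY}
J.~N.~Y. Franklin, F.~Stephan, and L.~Yu.
Relativizations of randomness and genericity notions.
{\em Bulletin of the London Mathematical Society}, 43:721--733, 2011.

\bibitem{GMN}
N.~Greenberg, J.~S. Miller, and A.~Nies.
Highness properties close to PA-completeness. arXiv:1912.03016, 2019.

\bibitem{Hitchcock}
J.~M. Hitchcock.
Gales suffice for constructive dimension. arXiv:cs/0208043, 2002.

\bibitem{Jockusch}
C.~G. Jockusch, Jr.
Degrees in which the recursive sets are uniformly recursive.
{\em Canadian Journal of Mathematics}, 24:1092--1099, 1972.

\bibitem{JS}
C.~G. Jockusch, Jr. and R.~I. Soare.
$\Pi^0_1$ classes and degrees of theories.
{\em Transactions of the American Mathematical Society}, 173:33--56,
1972.

\bibitem{KH}
B.~Kjos-Hanssen.
Low for random reals and positive-measure domination.
{\em Proceedings of the American Mathematical Society}, 135:3703--3709,
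2007.

\bibitem{KMS}
B.~Kjos-Hanssen, J.~S. Miller, and R.~Solomon.
Lowness notions, measure and domination.
{\em Journal of the London Mathematical Society}, 85:869--888, 2012.

\bibitem{Lutz}
J.~H. Lutz.
The dimensions of individual strings and sequences.
{\em Information and Computation}, 187:49--79, 2003.

\bibitem{Simpson}
S.~G. Simpson.
Almost everywhere domination and superhighness.
{\em Mathematical Logic Quarterly}, 53:462--482, 2007.

\bibitem{Solomonoff}
R.~J. Solomonoff.
Complexity-based induction systems: comparisons and convergence
theorems. {\em IEEE Transactions on Information Theory}, 24:422--432,
1978.

\bibitem{Vyugin}
V.~V. V'yugin.
The algebra of invariant properties of binary sequences.
{\em Problems of Information Transmission}, 18:147--161, 1982.

\bibitem{ZL}
A.~K. Zvonkin and L.~A. Levin.
The complexity of finite objects and the development of the concepts of
information and randomness by means of the theory of algorithms.
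{\em Russian Mathematical Surveys}, 25:83--124, 1970.

\end{thebibliography}

\end{document}
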